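\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\fl}{\operatorname{fl}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\uT}{\underline{T}}
\newcommand{\uU}{\underline{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
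\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}

\title{Loss of Orthogonality in Block Lanczos:\\
An Exact Rounding Example and a Paige-Type\\
Theorem for Gaussian Starting Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paige proved that single-vector Lanczos loses orthogonality only when an
eigenpair approximation converges. We show that this principle fails for
block Lanczos, and that a Gaussian starting block restores it with a
different exponent. First, we give a sparse matrix on which a standard
Gram--Schmidt implementation with block size two, in round-to-nearest
arithmetic with unit roundoff $u$ and unbounded exponents, produces a
numerically singular basis in $k=O(\log(1/u))$ steps. Every unit vector in
the computed space has eigenvector residual at least $k^{-2}$. For
recurrences whose local errors and adjacent-block products are bounded by
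$\eps$, we then bound the loss of orthogonality through two residuals, one
for an eigenvector and one for a shifted linear system.

The main theorem concerns a Gaussian starting block and an arbitrary
symmetric matrix of order $n$ and norm at most one. Let $\omega_k$ be the
loss of orthogonality among the first $k$ blocks, and let $\rho_k$ be the
smallest eigenvector residual of a unit vector in their span. With
probability at least $1-\delta$, every such recurrence satisfies
\[
 \min\{1,\omega_k\}\,\rho_k^2\le\operatorname{poly}(n,k,1/\delta)\,\eps .
\]
No eigenvalue gap or condition on the coupling blocks is required beyond
full row rank. Until $\rho_k$ falls to a polynomial multiple of $\sqrt\eps$,
no deflation occurs and the computed space stays close to the exact block
Krylov space. In the same error model, the exponent two is optimal for
every block size greater than one.
\end{abstract}

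\section{Introduction}
\label{sec:introduction}

Let $A\in\R^{n\times n}$ be symmetric and let $\Omega\in\R^{n\times b}$
have rank $b$. The block Lanczos method
\cite{CullumDonath1974,GolubUnderwood1977} builds a basis of the block
Krylov space
\[
 \cK_k(A,\Omega)=\range[\,\Omega\ \ A\Omega\ \cdots\ A^{k-1}\Omega\,].
\]
Starting from an orthonormal basis $V_1$ of $\range(\Omega)$, it generates
blocks $V_2,V_3,\ldots$ by
\[
 AV_i=V_{i-1}B_i^T+V_iA_i+V_{i+1}B_{i+1}.
\]
Each new block is orthogonalized against only two predecessors. Its
orthogonality to the other blocks is a consequence of symmetry, and
rounding can destroy it. Throughout, $\|\cdot\|$ is the Euclidean or
spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma(A)$ is the
spectrum of $A$.

For $b=1$, Paige determined when this happens
\cite{Paige1976,Paige1980}. The overlap of the next Lanczos vector with a
Ritz vector, multiplied by the residual estimate of that Ritz vector, is of
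the order of the local rounding error. Loss of orthogonality therefore
implies convergence. Selective orthogonalization \cite{ParlettScott1979}
and Greenbaum's original backward analysis \cite{Greenbaum1989} rest on
this fact. Chen \cite{Chen2026} and Knyazev \cite{Knyazev2026} give recent
treatments of the single-vector theory.

Problem 2.19 of the Simons workshop report \cite{OpenProblems2026} asks for
an extension of Paige's analysis to blocks. Grimes, Lewis, and Simon
derived recurrences for the inner products between blocks
\cite{GrimesLewisSimon1994}. \v{S}imonov\'a and Tich\'y extended
Greenbaum's construction under sufficient conditions and pointed out that a
block version of Paige's theory was missing \cite{SimonovaTichy2025}. The
closest work is that of Sinha \cite{Sinha2026}, who proved local error
bounds with deflation, constructed an enlarged exact model, and obtained a
block form of Paige's identity. That identity controls one of the $b$
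components of the overlap between a Ritz vector and the next block. Sinha
shows that his identities leave the other $b-1$ components free, and he
observes numerically that they can exceed the scalar bound
\cite[Sec.~7.6]{Sinha2026}. These results leave open whether block Lanczos
can lose orthogonality before anything has converged.

We show that it can. Theorem~\ref{thm:example} follows a floating-point
computation with $b=2$ whose basis becomes numerically singular after a
number of steps proportional to the significand length. The computed space
contains no accurate eigenvector approximation, and the coupling blocks
$B_i$ are well conditioned at least until orthogonality has been lost.

Theorem~\ref{thm:two-residuals} identifies the additional mechanism. Under
local error bounds of the kind established in \cite{Sinha2026}, the loss of
orthogonality along an eigenvector with eigenvalue $\lambda$ is controlled
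by a product of two residuals. One belongs to the eigenvalue problem. The
other belongs to the singular system $(A-\lambda I)x=v$, with $v$ in the
starting space. A single starting vector with a component along the
eigenvector makes this system inconsistent. For $b\ge2$ and simple
$\lambda$, the starting space always contains a consistent right-hand side,
and the iteration may solve that system instead of finding an eigenvector.

Our main result, Theorem~\ref{thm:gaussian}, shows that a Gaussian starting
block ties the second residual to the first. Let $\|A\|\le1$ and let $\eps$
bound the local errors. With high probability, and up to a polynomial
factor, the loss of orthogonality is at most $\eps/\rho_k^2$ as long as
this bound is below one. Here $\rho_k$ is the smallest eigenvector residual
in the computed space. The spectrum is arbitrary, and the errors may depend
on the starting block in any way. Theorem~\ref{thm:sharp} shows that, in
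this error model, the square is necessary for every $b\ge2$. Thus the first
complete loss of orthogonality certifies a residual of order $\sqrt\eps$
for a random block, compared with order $\eps$ for a single vector.

Gaussian block Krylov spaces have been studied in exact arithmetic by
Meyer, Musco, and Musco \cite{MeyerMuscoMusco2024} and by Kressner and Shao
\cite{KressnerShao2026}, whose angle bounds for small blocks depend on
eigenvalue gaps. Chen and Trogdon proved forward stability of single-vector
Lanczos for regular spectral measures \cite{ChenTrogdon2024}. We avoid
spectral hypotheses by comparing the two residuals with each other. The
probabilistic step conditions on all rows but one, a device familiar from
estimates of smallest singular values \cite{SankarSpielmanTeng2006}.

\section{Arithmetic model and residuals}
\label{sec:model}

The exact construction uses binary arithmetic with $p$ significand bits,
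unit roundoff $u=2^{-p}$, rounding to nearest with ties to even, and an
unbounded exponent range. Products are rounded before they are added, and
sums may be accumulated in any order. Algorithm~\ref{alg:block} specifies
the operations.

\begin{algorithm}[htbp]
\caption{Block Lanczos with block size two}
\label{alg:block}
\begin{algorithmic}[1]
\Statex Given $A$ and $V_1$, with $V_0B_1^T=0$.
\For{$i=1,2,\ldots$}
 \State $Y\gets\fl\bigl(\fl(AV_i)-\fl(V_{i-1}B_i^T)\bigr)$
 \State $A_i\gets\fl(V_i^TY)$, optionally symmetrized by averaging
 \State $R_i\gets\fl\bigl(Y-\fl(V_iA_i)\bigr)$
 \State Optionally re-project,
   $R_i\gets\fl\bigl(R_i-\fl(V_i\fl(V_i^TR_i))\bigr)$
 \State Compute $V_{i+1}B_{i+1}$ from $R_i$ by Gram--Schmidt
\EndFor
\Statex A column $r$ is normalized by dividing each entry by
$\fl\bigl(\sqrt{\fl(r^Tr)}\bigr)$.
\end{algorithmic}
\end{algorithm}

The remaining results use only the local properties of the recurrence.

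\begin{definition}[A recurrence with local error $\eps$]
\label{def:run}
Let $A=A^T$, $\|A\|\le1$, and $\eps>0$. An \emph{$\eps$-run of length $k$}
consists of blocks $V_i\in\R^{n\times r_i}$ with orthonormal columns, where
$b=r_1\ge\cdots\ge r_k\ge1$, together with symmetric matrices $A_i$ and
matrices $B_{i+1}\in\R^{r_{i+1}\times r_i}$ of full row rank, such that for
$1\le i<k$
\begin{gather}
 AV_i=V_{i-1}B_i^T+V_iA_i+V_{i+1}B_{i+1}+F_i,
 \label{eq:local}\\
 \max\bigl\{\|F_i\|_F,\ \|B_{i+1}V_i^TV_{i+1}\|_F,\
 \|V_i^TV_{i+1}B_{i+1}\|_F\bigr\}\le\eps .
 \label{eq:local-bounds}
\end{gather}
Terms containing $V_0$ are zero.
\end{definition}

Sinha establishes these properties for Householder orthogonalization with
singular-value truncation, under stated error models for those kernels and
after an exact normalization of each stored block
\cite[Theorem~5 and Sec.~7.4]{Sinha2026}. The parameter $\eps$ then
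collects the rounding errors and the deflation tolerance. It may also
include errors from inexact products with $A$. Both adjacent products in
\eqref{eq:local-bounds} are part of our hypothesis, and their size depends
on the implementation \cite[Sec.~7.2]{Sinha2026}.

Put $m_j=r_1+\cdots+r_j$ and
\[
 \bV_j=[\,V_1\ \cdots\ V_j\,],\qquad
 \bF_j=[\,F_1\ \cdots\ F_j\,],\qquad
 \cS_j=\range(\bV_j).
\]
Let $E_i$ be the injection into block $i$. Coefficient vectors are padded
with zeros when necessary. For $j<k$, let $T_j$ be the symmetric block
tridiagonal matrix with diagonal blocks $A_1,\ldots,A_j$ and subdiagonal
blocks $B_2,\ldots,B_j$. With $\col$ denoting vertical concatenation, set
\[
 \uT_j(\lambda)=\col(T_j-\lambda I,\ B_{j+1}E_j^T),\qquad \uT_j=\uT_j(0).
\]
Collecting \eqref{eq:local} gives
\begin{equation}
 (A-\lambda I)\bV_j=\bV_{j+1}\uT_j(\lambda)+\bF_j,
 \qquad \|\bF_j\|_F\le\sqrt j\,\eps .
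 \label{eq:collected}
\end{equation}

Write $\bV_j^T\bV_j=I+U_j+U_j^T$, with $U_j$ strictly block upper
triangular. The size and the direction of the lost orthogonality are
measured by
\[
 \omega_j=\|\bV_j^T\bV_j-I\|\le2\|U_j\|,\qquad
 L_j=\bV_{j-1}\bV_{j-1}^TV_j,\qquad L_1=0 .
\]
If the earlier blocks are mutually orthogonal, $L_j$ is the component of
$V_j$ in their span. For $\lambda\in\R$, define the physical residuals
\begin{equation}
 \rho_j(\lambda)=\min_{\substack{x\in\cS_j\\\|x\|=1}}\|(A-\lambda I)x\|,
 \qquad
 \chi_j(\lambda)=\min_{\substack{v\in\cS_1,\ \|v\|=1\\x\in\cS_j}}
 \|v-(A-\lambda I)x\|,
 \label{eq:residuals}
\end{equation}
and put $\rho_j=\min_\lambda\rho_j(\lambda)$. These quantities are
nonincreasing in $j$. Their counterparts in coefficient space are
\[
 \widehat\rho_j(\lambda)=\sigma_{\min}(\uT_j(\lambda)),\qquad
 \widehat\chi_j(\lambda)=\min_{\|\xi\|=1,\ z}\|E_1\xi-\uT_j(\lambda)z\| .
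\]
In Section~\ref{sec:example}, the symbols $\bV_j$, $\omega_j$, and $\rho_j$
refer directly to the stored blocks.

\begin{remark}[Best residuals and Ritz residuals]
\label{rem:ritz}
A minimizer for $\rho_j(\lambda)$ is a refined approximate eigenvector in
the sense of Jia \cite{Jia1997}. A lower bound on $\rho_j$ applies to every
normalized Ritz vector. An upper bound transfers to a Ritz pair under a
separation condition. Suppose $\|A\|\le1$ and that the eigenvalues of the
orthogonal compression of $A$ to $\cS_j$ are at least $\gamma$ apart. Let
$(\theta,x)$ attain $\rho_j$. All but one of those eigenvalues are at
distance at least $\gamma/2$ from $\theta$. The sine of the angle between
$x$ and the remaining Ritz vector is therefore at most $2\rho_j/\gamma$,
and that Ritz vector has residual at most $(1+4/\gamma)\rho_j$.
\end{remark}

\section{Loss of orthogonality without convergence}
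\label{sec:example}

The construction starts from two disjoint paths, with one column of the
block traveling along each. A perturbation of order $u$ causes rounding to
leave a small part of the second column on the first path. That part stays
two vertices behind the first column, where local orthogonalization does
not detect it.

Let $J_N$ be the $N\times N$ matrix with ones on its first subdiagonal and
superdiagonal and zeros elsewhere. Denote the coordinate vectors of
$\R^{2N}$ by $x_1,\ldots,x_N,y_1,\ldots,y_N$.

\begin{theorem}[A numerically singular basis with no converged vector]
\label{thm:example}
Use the arithmetic of Section~\ref{sec:model} with $p\ge16$, and let
$N=5p+6$. Define
\begin{align*}
 C&=(2x_1+2x_3+ux_2)y_3^T-(y_2+y_4)x_2^T,\\
 A&=\diag(2J_N,J_N)+u\,(C+C^T+x_2x_2^T).
\end{align*}
Apply Algorithm~\ref{alg:block} to $A$ and $V_1=[\,x_1\ y_1\,]$, with or
without its optional operations. Then no breakdown occurs through block
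$5p+5$, and $B_2=B_3=B_4=\diag(2,1)$. For $4\le k\le5p+5$,
\begin{equation}
 \sigma_{\min}(\bV_k)\le2^{4p+5-k},\qquad
 \rho_k\ge\frac1{k^2},\qquad
 \sigma_{\min}(B_k)\ge\tfrac12\sigma_{\min}(\bV_{k-1}).
 \label{eq:example}
\end{equation}
In particular, $\sigma_{\min}(\bV_{5p+5})\le u$.
\end{theorem}

\begin{proof}
Every nonzero entry of $A$ is a signed power of two. Put $a=x_2+uy_3$ and
$a'=y_3-ux_2$. Using $\fl(1\pm u^2)=1$ and the exact cancellation in
$a^Ta'$, the first three steps without re-projection give
\[
\begin{array}{c|c|c|c|c}
 i&V_i&\fl(AV_i)&A_i&R_i\\ \hline
 1&[x_1,\ y_1]&[2a,\ y_2]&0&[2a,\ y_2]\\
 2&[a,\ y_2]&[2x_1+2x_3+ua,\ y_1+a']&\diag(u,0)&[2x_3,\ a']\\
 3&[x_3,\ a']&[2a+2x_4,\ y_2+y_4-u^3y_3]&\diag(0,-u^3)&[2x_4,\ y_4-u^4x_2].
\end{array}
\]
Each sum has at most two nonzero terms, so the accumulation order is
immaterial. The columns of each $R_i$ have disjoint supports and computed
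norms $2$ and $1$. Re-projection leaves $R_1$ and $R_2$ unchanged and adds
$-u^5y_3$ to the second column of $R_3$, whose computed norm is still one.
Thus $V_4=[\,x_4\ w_4\,]$, where $w_4$ is $y_4-u^4x_2$ or
$y_4-u^4x_2-u^5y_3$.

Let $\cW_j=\spn\{x_1,\ldots,x_{j-2},y_1,\ldots,y_j\}$. We claim that, for
$4\le j\le5p+5$,
\begin{equation}
 V_j=[\,x_j\ w_j\,],\quad B_j=\diag(2,\beta_j),\quad w_j\in\cW_j,\quad
 x_{j-2}^Tw_j=-2^{j-4}u^4\,y_j^Tw_j\ne0 .
 \label{eq:fronts}
\end{equation}
This holds for $j=4$. Assume it through index $j$, and put $w_3=a'$, so
that $w_{j-1}\in\cW_j$ in all cases. The first column of $Y$ is exactly
$2x_{j+1}$. By the sparsity of $A$, its second column lies in $\cW_{j+1}$.
The vectors $x_j$ and $x_{j+1}$ vanish on the coordinates of $\cW_{j+1}$.
Hence the only possibly nonzero entry of $A_j$, and of the re-projection
coefficient, is the $(2,2)$ entry. The Gram--Schmidt coefficient between
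the two columns is zero as well.

The second column $r$ of $R_j$ is therefore obtained from $\fl(Aw_j)$ by
subtracting rounded multiples of $w_{j-1}$ and $w_j$. These subtractions do
not affect the coordinates $x_{j-1}$ and $y_{j+1}$, and so
\[
 x_{j-1}^Tr=2\,x_{j-2}^Tw_j,\qquad y_{j+1}^Tr=y_j^Tw_j .
\]
For $j=4$ with re-projection, the first equality uses
$\fl(-2u^4-2u^6)=-2u^4$. Both entries are nonzero, and both are divided by
the same computed norm $\beta_{j+1}>0$. Rounding commutes with
multiplication by a signed power of two, so the division preserves their
ratio. This proves \eqref{eq:fronts}.

A rounded sum of nonnegative stored numbers is at least as large as each
term. Thus $\beta_{j+1}\ge(1-u)^{3/2}\|r\|_\infty$, which implies
\begin{equation}
 \|w_{j+1}\|_\infty\le2,\qquad \beta_{j+1}\ge\tfrac12|y_j^Tw_j| .
 \label{eq:norm-facts}
\end{equation}
For $k\ge4$, the nonzero rows of $\bV_k$ lie in the square submatrix
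indexed by $x_1,\ldots,x_k,y_1,\ldots,y_k$. Its row $y_k$ has the single
nonzero entry $y_k^Tw_k$. By \eqref{eq:fronts},
\[
 \sigma_{\min}(\bV_k)\le|y_k^Tw_k|=2^{4p+4-k}|x_{k-2}^Tw_k|\le2^{4p+5-k}.
\]
This is the first inequality in \eqref{eq:example}. The third follows from
the same display, \eqref{eq:norm-facts}, and $\sigma_{\min}(\bV_j)\le1$.

It remains to bound the residual. Let $z\in\R^N$ be supported on its first
$k$ entries. We show that
\begin{equation}
 \|(J_N-\theta I)z\|\ge\frac{2\|z\|}{k(k+1)}\qquad(\theta\in\R).
 \label{eq:path}
\end{equation}
If $|\theta|>2$, the first $k$ rows give the factor
$2-2\cos(\pi/(k+1))\ge4/(k+1)^2$, which suffices. If $|\theta|\le2$, rows
$2,\ldots,k+1$ act as $I-\theta S+S^2$, where $S$ is the upper shift of
order $k$. The inverse of this matrix is
$\sum_{i=0}^{k-1}\mathsf U_i(\theta/2)S^i$, where $\mathsf U_i$ is the
Chebyshev polynomial of the second kind. Since
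$|\mathsf U_i(\theta/2)|\le i+1$, the inverse has norm at most $k(k+1)/2$.
This proves \eqref{eq:path}. The absolute row sums of the symmetric matrix
$A-\diag(2J_N,J_N)$ are at most $5u$. Consequently,
\[
 \rho_k\ge\frac2{k(k+1)}-5u\ge\frac{8}{5k^2}-5u\ge\frac1{k^2},
\]
because $k\ge4$ and $25(5p+5)^2\le3\cdot2^p$ for $p\ge16$.
\end{proof}

At the first index with $\sigma_{\min}(\bV_k)\le1/2$, we have $k\le4p+6$
and $\omega_k\ge3/4$, while $\sigma_{\min}(B_i)\ge1/4$ for every $i\le k$.
Also $\|A\|\le5$. Hence no estimate
$\min\{1,\omega_k\}\rho_k^s\le Ku^t$ with fixed $s,t>0$ can hold for all
inputs when $K$ is polynomial in $n$, $k$, and $\max_i\|B_i^{-1}\|$.
Appending further paths, each with its own starting column, gives the same
conclusion for every $b\ge2$.

\section{Orthogonality and shifted linear systems}
\label{sec:deterministic}

We now consider an arbitrary $\eps$-run of length $k$. The argument has two
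ingredients. The first is a division of coefficient vectors by
$\uT_j(\lambda)$, with a remainder in the starting block. The second is a
recurrence for the blocks $L_j$, which vanishes on that remainder.

\begin{lemma}[Division with remainder]
\label{lem:division}
Let $1\le j<k$ and $\lambda\in\R$. Every $c\in\R^{m_{j+1}}$ can be written
as
\begin{equation}
 c=E_1\xi+\uT_j(\lambda)z,\qquad \xi\in\R^b,\quad z\in\R^{m_j}.
 \label{eq:division}
\end{equation}
Every such representation satisfies
\begin{gather}
 \bV_{j+1}c=V_1\xi+(A-\lambda I)\bV_jz-\bF_jz,
 \label{eq:physical-division}\\
 \widehat\rho_j(\lambda)\widehat\chi_j(\lambda)\|z\|\le\|c\|,\qquad
 \rho_j(\lambda)\chi_j(\lambda)\|\bV_jz\|
 \le\|\bV_{j+1}c\|+\sqrt j\,\eps\|z\| .
 \label{eq:quotient-bounds}
\end{gather}
\end{lemma}

\begin{proof}
Since the coupling blocks have full row rank, block rows $j+1,j,\ldots,2$
of \eqref{eq:division} can be solved successively for blocks
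$j,j-1,\ldots,1$ of $z$. The first block row then determines $\xi$.
Equation~\eqref{eq:collected} gives \eqref{eq:physical-division}.

Put $\chi=\chi_j(\lambda)$. By its definition,
$|v^Tw|\le\sqrt{1-\chi^2}\,\|v\|\|w\|$ for all $v\in\cS_1$ and
$w\in(A-\lambda I)\cS_j$. Hence $\|v+w\|\ge\chi\|w\|$. Apply this with
$v=V_1\xi$ and $w=(A-\lambda I)\bV_jz$, and use
$\|w\|\ge\rho_j(\lambda)\|\bV_jz\|$. This gives the second inequality in
\eqref{eq:quotient-bounds}. The same argument for the ranges of $E_1$ and
$\uT_j(\lambda)$ gives the first.
\end{proof}

The matrix $M_j$ in the next lemma is Paige's triangular error matrix
\cite{Paige1976}, in the block form used by Sinha
\cite[Sec.~7.4]{Sinha2026}. Their identities apply it to eigenvectors of
$T_j$. We instead map it to the physical space and use eigenvectors of $A$.

\begin{lemma}[A Lanczos recurrence for the lost orthogonality]
\label{lem:overlap}
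For $1\le j<k$, put
\[
 \uU_j=[\,U_j\ \ \bV_j^TV_{j+1}\,],\qquad M_j=T_jU_j-\uU_j\uT_j,\qquad
 G_j=\bV_jM_j+\bF_jU_j,
\]
and let $\bL_{j+1}=[\,L_1\ \cdots\ L_{j+1}\,]=\bV_j\uU_j$. Then
\begin{equation}
 \|G_j\|_F\le\bigl(2j\|\bV_j\|+\sqrt j\,\|U_j\|\bigr)\eps .
 \label{eq:G-bound}
\end{equation}
If $Aq=\lambda q$ and $c$ has the representation \eqref{eq:division}, then
\begin{equation}
 q^T\bL_{j+1}c=-q^TG_jz .
 \label{eq:overlap-identity}
\end{equation}
\end{lemma}

\begin{proof}
The matrix $T_j$ is block tridiagonal and $\uU_j$ is strictly block upper
triangular. Thus $M_j$ is block upper triangular, with diagonal blocks
$B_iV_{i-1}^TV_i-V_i^TV_{i+1}B_{i+1}$. Multiplying \eqref{eq:collected} by
$\bV_j^T$ gives
\[
 \bV_j^TA\bV_j=T_j+U_j^TT_j+T_jU_j-M_j+\bV_j^T\bF_j .
\]
It follows that $\bV_j^T\bF_j-M_j$ is symmetric. For $i<h$, block $(i,h)$
of $M_j$ is therefore $V_i^TF_h-F_i^TV_h$. Every block of $M_j$ has
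Frobenius norm at most $2\eps$, so $\|M_j\|_F\le2j\eps$. This proves
\eqref{eq:G-bound}.

We have $\bL_j=\bV_jU_j$, and the last block row of $U_j$ is zero.
Multiplication of \eqref{eq:collected} by $U_j$ on the right yields
\[
 A\bL_j=\bV_jT_jU_j+\bF_jU_j=\bL_{j+1}\uT_j+G_j .
\]
Hence $q^T\bL_{j+1}\uT_j(\lambda)=-q^TG_j$. Since $\bL_{j+1}E_1=L_1=0$,
equation \eqref{eq:overlap-identity} follows.
\end{proof}

\begin{theorem}[Loss of orthogonality and two residuals]
\label{thm:two-residuals}
Consider an $\eps$-run of length $k\ge2$ with any starting block. Let
$(\lambda,q)$ be any eigenpair of $A$ with $\|q\|=1$. For $1\le j<k$,
regardless of the orthogonality already lost,
\begin{equation}
 \widehat\rho_j(\lambda)\,\widehat\chi_j(\lambda)\,\|q^TL_{j+1}\|
 \le3j^{3/2}\eps .
 \label{eq:all-time}
\end{equation}
Furthermore, put
$\pi=\min_{\mu\in\sigma(A)}\rho_{k-1}(\mu)\chi_{k-1}(\mu)$. If
$\pi\ge48k\eps$, then
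\begin{equation}
 \omega_k\le\frac{24k\eps}{\pi},\qquad
 \|q^TL_k\|\le\frac{6k\eps}{\rho_{k-1}(\lambda)\chi_{k-1}(\lambda)} .
 \label{eq:two-residuals}
\end{equation}
\end{theorem}

\begin{proof}
Each block has orthonormal columns, so $\|\bV_j\|\le\sqrt j$ and
$\|U_j\|\le j$. Thus $\|G_j\|\le3j^{3/2}\eps$. Applying
\eqref{eq:overlap-identity} and the first inequality in
\eqref{eq:quotient-bounds} to unit vectors $c$ supported on block $j+1$
proves \eqref{eq:all-time}.

Suppose $\pi\ge48k\eps$. We prove by induction that
\begin{equation}
 \|U_j\|\le12k\eps/\pi\le1/4\qquad(1\le j\le k).
 \label{eq:U-induction}
\end{equation}
The case $j=1$ is immediate. Assume \eqref{eq:U-induction} at an index
$j<k$. The singular values of $\bV_j$ lie in $[\sqrt{1/2},\sqrt{3/2}]$, and
\eqref{eq:G-bound} gives $\|G_j\|_F\le3k\eps$.

Let $q_1,\ldots,q_n$ be an orthonormal eigenbasis of $A$ containing $q$,
with eigenvalues $\lambda_1,\ldots,\lambda_n$. Fix $c\in\R^{m_{j+1}}$, and
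let $z_l$ be a quotient in \eqref{eq:division} for $\lambda_l$. Since
$\rho_j(\lambda_l)\chi_j(\lambda_l)\ge\pi\ge48\sqrt j\,\eps$ and
$\sqrt{1/2}-1/48>1/2$, Lemma~\ref{lem:division} gives
\[
 \|z_l\|\le\frac{2\|\bV_{j+1}c\|}{\rho_j(\lambda_l)\chi_j(\lambda_l)} .
\]
By \eqref{eq:overlap-identity},
\begin{equation}
 |q_l^T\bL_{j+1}c|
 \le\frac{2\|q_l^TG_j\|\,\|\bV_{j+1}c\|}{\rho_j(\lambda_l)\chi_j(\lambda_l)} .
 \label{eq:row-bound}
\end{equation}
Summing squares over $l$ shows that
$\|\bL_{j+1}\|\le6k\eps\|\bV_{j+1}\|/\pi$. Moreover,
\[
 \|U_{j+1}\|=\|\uU_j\|\le\sqrt2\,\|\bL_{j+1}\|,\qquad
 \|\bV_{j+1}\|\le(1+2\|U_{j+1}\|)^{1/2}\le1+\|U_{j+1}\| .
\]
With $\alpha=9k\eps/\pi\le3/16$, we obtain
$\|U_{j+1}\|\le\alpha(1+\|U_{j+1}\|)$. Therefore
$\|U_{j+1}\|\le16\alpha/13\le12k\eps/\pi$, which completes the induction
and bounds $\omega_k$. The second inequality in \eqref{eq:two-residuals} is
\eqref{eq:row-bound} for $j=k-1$ and $c$ supported on block $k$.
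\end{proof}

For $b=1$, the eigenvector $q$ is orthogonal to the range of $A-\lambda I$,
so $\chi_j(\lambda)\ge|q^TV_1|$. With a random starting vector,
Theorem~\ref{thm:two-residuals} then has the first-power dependence on the
residual found by Paige. For $b\ge2$, there is no such lower bound on
$\chi_j(\lambda)$. A relation between lost orthogonality and the residual
of a linear system is also known for modified Gram--Schmidt GMRES
\cite{GreenbaumRozloznikStrakos1997}. Here the relevant systems are shifted
to the eigenvalues of $A$.

\section{Gaussian starting blocks}
\label{sec:gaussian}

Fix a symmetric $A$ with $\|A\|\le1$, integers $1\le b\le n$ and $k\ge2$,
and numbers $\eps>0$ and $0<\delta<1$. Let $Z\in\R^{n\times b}$ have
independent standard normal entries, and let $\Omega_0\in\R^{n\times b}$ be
fixed. The starting space is $\range(\Omega_0+Z)$. The usual random start
has $\Omega_0=0$, while other choices describe a random perturbation of a
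prescribed block. Define
\begin{equation}
 \nu=\|\Omega_0\|+2\sqrt n+\sqrt{2\log(2/\delta)},\qquad
 \Gamma=\frac{2nk\nu}{\delta},\qquad
 \rho_*=16\sqrt{k\Gamma\eps},\qquad
 \tau=\frac{\rho_*}{24\Gamma},
 \label{eq:constants}
\end{equation}
and put $\Omega=(\Omega_0+Z)/\nu$. Note that $\Gamma\ge2$.

\subsection{Vector polynomials and one Gaussian row}

Fix an orthonormal eigenbasis $q_1,\ldots,q_n$ of $A$, with eigenvalues
$\lambda_1,\ldots,\lambda_n$. The vectors $g_l=\Omega^Tq_l$ are independent
and Gaussian with covariance $\nu^{-2}I_b$. Let $\cP_j$ be the space of
polynomials $\phi(t)=\sum_{i<j}t^i\phi_i$ with $\phi_i\in\R^b$, and define
\[
 X\phi=\sum_iA^i\Omega\phi_i,\qquad |\phi|=\max_l\|\phi(\lambda_l)\| .
\]
Then $X\cP_j=\cK_j(A,\Omega)$ and $q_l^TX\phi=g_l^T\phi(\lambda_l)$. Thus
$X\phi$ records only one of the $b$ components of $\phi(\lambda_l)$. The
next lemma bounds the entire vector in terms of
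\begin{equation}
 d_{jl}=\inf_{\phi\in\cP_j}\bigl(\|X\phi-q_l\|+\tau|\phi|\bigr).
 \label{eq:penalized-distance}
\end{equation}
This is a penalized distance from $q_l$ to the exact Krylov space. The
penalty will allow us to transfer an approximation to the computed space
before knowing that the two spaces are close.

\begin{lemma}[Polynomial values and eigenvector approximation]
\label{lem:gaussian}
With probability at least $1-\delta$, the matrix $\Omega$ has rank $b$,
$\|\Omega\|\le1$, and
\begin{equation}
 d_{jl}\,\|\phi(\lambda_l)\|\le\Gamma\bigl(\|X\phi\|+\tau|\phi|\bigr)
 \qquad(1\le j\le k,\ 1\le l\le n,\ \phi\in\cP_j).
 \label{eq:good-event}
\end{equation}
\end{lemma}

\begin{proof}
The rank is $b$ almost surely. The estimate
$\Pr\{\|Z\|>\sqrt n+\sqrt b+t\}\le e^{-t^2/2}$ for $t>0$
\cite[Theorem~II.13]{DavidsonSzarek2001} gives $\|\Omega\|\le1$ with
probability at least $1-\delta/2$.

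Fix $j$ and $l$, and condition on all $g_h$ with $h\ne l$. This determines
the seminorm
\[
 \mathcal N(\phi)=\|(I-q_lq_l^T)X\phi\|+\tau|\phi|
\]
on $\cP_j$. It is a norm on the finite-dimensional space of value tuples
$(\phi(\lambda_1),\ldots,\phi(\lambda_n))$. Hence it has a minimizer
$\phi_*$ subject to $\|\phi_*(\lambda_l)\|=1$, which can be chosen without
reference to $g_l$. The scalar $\zeta=g_l^T\phi_*(\lambda_l)$ is then
normal with variance $\nu^{-2}$. Its density is at most $\nu/\sqrt{2\pi}$,
so
\[
 \Pr\{|\zeta|<1/\Gamma\}\le\nu/\Gamma=\delta/(2nk).
\]
Suppose $|\zeta|\ge1/\Gamma$. Since $q_l^TX(\phi_*/\zeta)=1$, inserting
$\phi_*/\zeta$ in \eqref{eq:penalized-distance} gives
$d_{jl}\le\Gamma\mathcal N(\phi_*)$. By minimality, every $\phi\in\cP_j$
satisfies
\[
 \mathcal N(\phi_*)\|\phi(\lambda_l)\|\le\mathcal N(\phi)
 \le\|X\phi\|+\tau|\phi| .
\]
This proves \eqref{eq:good-event} for the pair $(j,l)$. Integrating the
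conditional probability and taking a union bound completes the proof.
\end{proof}

The event in Lemma~\ref{lem:gaussian} does not involve the rounding errors.
All remaining arguments in this section are deterministic.

\subsection{Comparison of the two residuals}

Consider an $\eps$-run of length $k$ with $\cS_1=\range(\Omega)$, and write
$\Omega=V_1R$ with $R$ nonsingular. Define a linear map
$c:\cP_k\to\R^{m_k}$ by Horner's rule,
\[
 c(\xi)=E_1R\xi\quad(\xi\in\R^b),\qquad
 c(t\phi)=\uT_j\,c(\phi)\quad(\phi\in\cP_j,\ j<k).
\]
The definition is consistent because the matrices $\uT_j$ are nested. For
$\phi\in\cP_j$, the vector $c(\phi)$ is supported on the first $j$ blocks,
and its block $j$ is $B_j\cdots B_2R\phi_{j-1}$. By induction, $c$ maps
$\cP_j$ onto $\R^{m_j}$.

For $j<k$ and $\phi\in\cP_{j+1}$, write
$\phi(t)=\phi(\lambda_l)+(t-\lambda_l)\psi_l(t)$ with $\psi_l\in\cP_j$, and
put
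\begin{equation}
 y=\bV_{j+1}c(\phi),\qquad z_l=c(\psi_l).
 \label{eq:y-z}
\end{equation}
The vector $y\in\cS_{j+1}$ is the computed counterpart of $X\phi$. Since
$c(\phi)=E_1R\phi(\lambda_l)+\uT_j(\lambda_l)z_l$, equation
\eqref{eq:physical-division} becomes
\begin{equation}
 y=\Omega\phi(\lambda_l)+(A-\lambda_lI)\bV_jz_l-\bF_jz_l .
 \label{eq:y-identity}
\end{equation}
Multiplication by $q_l^T$ gives $q_l^T(y-X\phi)=-q_l^T\bF_jz_l$. Summing
squares over $l$, we find
\begin{equation}
 \|y-X\phi\|\le\sqrt k\,\eps\max_l\|z_l\| .
 \label{eq:forward}
\end{equation}

\begin{proposition}[The eigenvector residual bounds the shifted residual]
\label{prop:comparison}
Assume the event in Lemma~\ref{lem:gaussian}. Let $1\le j<k$, and suppose
$\omega_j\le1/2$ and $\rho_{j+1}\ge\rho_*$. Put
$s_l=\rho_{j+1}(\lambda_l)$. Then, for every $l$ and every
$\phi\in\cP_{j+1}$, the vectors in \eqref{eq:y-z} satisfy
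\begin{equation}
 \|z_l\|\le\frac{11\Gamma}{s_l^2}\|y\| .
 \label{eq:z-final}
\end{equation}
Moreover,
\begin{equation}
 \chi_j(\lambda_l)\ge\frac{s_l}{5\Gamma}.
 \label{eq:chi-rho}
\end{equation}
\end{proposition}

\begin{proof}
We have $\rho_*\le\rho_{j+1}(0)\le1$ and $\rho_*\le s_l\le2$. The
definitions in \eqref{eq:constants} give
\[
 \frac{2\sqrt k\,\eps}{\rho_*}\le\tau\le\frac{\rho_*}{48},
 \qquad\text{and hence}\qquad \sqrt k\,\eps\le\frac{s_l}{96}.
\]
Because $\omega_j\le1/2$, the middle term in \eqref{eq:y-identity} has norm
at least $s_l\|z_l\|/\sqrt2$. Using $\|\Omega\|\le1$ and then
\eqref{eq:forward}, we obtain
\begin{equation}
 \|z_l\|\le\frac2{s_l}\bigl(\|y\|+\|\phi(\lambda_l)\|\bigr),\qquad
 \|y-X\phi\|\le\tau\bigl(\|y\|+|\phi|\bigr).
 \label{eq:first-estimates}
\end{equation}

We next bound $d_{j+1,l}$ from below. A unit vector $x$ satisfies
$\|(A-\lambda_lI)x\|\le2\sin\angle(x,q_l)$. Therefore
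$\|y-q_l\|\ge\dist(q_l,\cS_{j+1})\ge s_l/2$. On the other hand,
\eqref{eq:first-estimates} gives
\[
 \|y-q_l\|\le\|X\phi-q_l\|+\tau|\phi|+\tau\bigl(1+\|y-q_l\|\bigr).
\]
These inequalities hold for every $\phi\in\cP_{j+1}$, so
\[
 d_{j+1,l}\ge(1-\tau)\frac{s_l}2-\tau\ge\frac{45}{96}s_l\ge\frac{s_l}3 .
\]

Insert this bound and \eqref{eq:first-estimates} into
\eqref{eq:good-event}. The result is
\begin{equation}
 \|\phi(\lambda_l)\|\le\frac{3\Gamma}{s_l}
 \bigl((1+\tau)\|y\|+2\tau|\phi|\bigr).
 \label{eq:self-bound}
\end{equation}
Since $3\Gamma/s_l\le1/(8\tau)$, taking the maximum over $l$ gives
$8\tau|\phi|\le(1+\tau)\|y\|+2\tau|\phi|$. Thus
$2\tau|\phi|\le(1+\tau)\|y\|/3$, and \eqref{eq:self-bound} yields
\begin{equation}
 \|\phi(\lambda_l)\|\le\frac{4(1+\tau)\Gamma}{s_l}\|y\|
 \le\frac{4.1\,\Gamma}{s_l}\|y\| .
 \label{eq:value-final}
\end{equation}
Substitution in \eqref{eq:first-estimates}, with $1\le\Gamma/s_l$, proves
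\eqref{eq:z-final}.

Finally, \eqref{eq:z-final} gives
$\|\bF_jz_l\|\le11\sqrt k\,\Gamma\eps\|y\|/\rho_*^2\le11\|y\|/256$. By
\eqref{eq:y-identity} and \eqref{eq:value-final},
\[
 \|\Omega\phi(\lambda_l)+(A-\lambda_lI)\bV_jz_l\|
 \ge\frac{245}{256}\|y\|\ge\frac{s_l}{5\Gamma}\|\Omega\phi(\lambda_l)\| .
\]
For fixed $l$, the value $\phi(\lambda_l)$ and the quotient $\psi_l$ can be
prescribed independently. Thus $\Omega\phi(\lambda_l)$ and $\bV_jz_l$ range
independently over $\cS_1$ and $\cS_j$. This proves \eqref{eq:chi-rho}.
\end{proof}

\subsection{A block Paige theorem}

\begin{theorem}[Loss of orthogonality implies convergence]
\label{thm:gaussian}
Let $A=A^T\in\R^{n\times n}$ with $\|A\|\le1$. Fix $1\le b\le n$, $k\ge2$,
$\eps>0$, $0<\delta<1$, and $\Omega_0\in\R^{n\times b}$. Let $Z$ have
independent standard normal entries, and define $\Gamma$ by
\eqref{eq:constants}. With probability at least $1-\delta$, every
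$\eps$-run of length $k$ with $\cS_1=\range(\Omega_0+Z)$ satisfies
\begin{equation}
 \min\{1,\omega_k\}\,\rho_k^2\le256\,k\Gamma\eps .
 \label{eq:main}
\end{equation}
On the same event, every such run with $\rho_k^2\ge256k\Gamma\eps$ has the
following properties.
\begin{enumerate}
\item[(a)] For every eigenpair $(\lambda,q)$ of $A$ with $\|q\|=1$,
\[
 \omega_k\le\frac{120k\Gamma\eps}{\rho_k^2},\qquad
 \|q^TL_k\|\le\frac{30k\Gamma\eps}{\rho_k(\lambda)^2}.
\]
\item[(b)] All blocks have $b$ columns, and
$\sigma_{\min}(B_i)\ge\rho_k^2/(11\Gamma)$ for $2\le i\le k$.
\item[(c)] The spaces $\cS_k$ and $\cK_k(A,\Omega_0+Z)$ have dimension
$kb$. The sine of their largest principal angle is at most
$11\sqrt k\,\Gamma\eps/\rho_k^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Work on the event in Lemma~\ref{lem:gaussian}. If $\rho_k<\rho_*$, then
\eqref{eq:main} is immediate. Suppose $\rho_k\ge\rho_*$, so that
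$\rho_j\ge\rho_*$ for all $j\le k$.

We have $\omega_1=0$. If $\omega_j\le1/2$ for some $j<k$, then
Proposition~\ref{prop:comparison} gives, for every $\lambda\in\sigma(A)$,
\[
 \rho_j(\lambda)\chi_j(\lambda)\ge\frac{\rho_{j+1}(\lambda)^2}{5\Gamma}
 \ge\frac{256}{5}k\eps\ge48k\eps .
\]
Theorem~\ref{thm:two-residuals}, applied to the first $j+1$ blocks, shows
that $\omega_{j+1}\le120k\Gamma\eps/\rho_{j+1}^2\le1/2$. By induction,
Proposition~\ref{prop:comparison} applies for every $j<k$. At $j=k-1$, the
two inequalities in \eqref{eq:two-residuals} give (a), and hence
\eqref{eq:main}.

For (b), fix $j<k$ and $\xi\in\R^{r_j}$. Choose the leading coefficient of
$\phi\in\cP_{j+1}$ so that $B_j\cdots B_2R\phi_j=\xi$. Since $c$ maps
$\cP_j$ onto $\R^{m_j}$, the other coefficients can be chosen so that
$c(\phi)=E_{j+1}B_{j+1}\xi$. The quotient $\psi_l$ also has leading
coefficient $\phi_j$, so block $j$ of $z_l$ is $\xi$. By
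\eqref{eq:z-final},
\[
 \|\xi\|\le\|z_l\|\le11\Gamma\rho_k^{-2}\|B_{j+1}\xi\| .
\]
Thus $B_{j+1}$ is injective. As it has full row rank, it is square, and (b)
follows.

By (a) and (b), $\dim\cS_k=kb$. Every $y\in\cS_k$ equals $\bV_kc(\phi)$ for
some $\phi\in\cP_k$. Equations \eqref{eq:forward} and \eqref{eq:z-final}
give
\[
 \dist\bigl(y,\cK_k(A,\Omega)\bigr)\le11\sqrt k\,\Gamma\eps\rho_k^{-2}\|y\| .
\]
The factor is less than one, so $\dim\cK_k(A,\Omega)\ge kb$. The reverse
inequality is automatic, and (c) follows.
\end{proof}

For $\Omega_0=0$ and fixed $\delta$, the factor $k\Gamma$ is of order
$n^{3/2}k^2$. We do not claim that this factor is optimal. The second
inequality in (a) gives the direction of the loss: a large component along
$q$ requires a small residual at the corresponding eigenvalue. Part (b)
shows that deflation also implies convergence. For an arbitrary starting
block, a singular coupling block need not indicate an invariant subspace
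\cite{Baglama2000}.

\begin{remark}[Rounding in the first block]
Suppose the computed first block is within $\eps'$, in the Frobenius norm,
of an orthonormal basis of $\range(\Omega)$. Replacing it by that basis
increases the quantities in \eqref{eq:local-bounds} by at most
$(1+\|A_1\|+\|B_2\|)\eps'$. Theorem~\ref{thm:gaussian} applies to the run
with this first block and the correspondingly larger value of $\eps$.
\end{remark}

\section{Optimality of the exponent}
\label{sec:sharp}

The square in \eqref{eq:main} is attained when both residuals in
Theorem~\ref{thm:two-residuals} are moderately small. The following
construction uses two tight clusters, one of which contains $b+1$
eigenvalues. It has a single local error, a relative perturbation in the
subtraction of the previous block.

\begin{theorem}[A quadratic loss for almost every starting block]
\label{thm:sharp}
Let $b\ge2$ and $n=5b+2$. Define
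\[
 D_0=\diag(1,\ldots,4b+1),\qquad D_1=\diag(0,\ldots,b),\qquad
 A^{(\eta)}=\diag(\eta D_0,\ I-\eta D_1).
\]
For almost every $\Omega\in\R^{n\times b}$, there is $\gamma>0$ with the
following property. For all $0<\eta\le\gamma$ and $\eps>0$, the matrix
$A^{(\eta)}$ has an $\eps$-run of length four with $\cS_1=\range(\Omega)$
and
\begin{equation}
 \rho_4\ge\gamma\eta,\qquad
 \omega_4\ge\min\Bigl\{\frac12,\frac{\gamma\eps}{\eta^2}\Bigr\}.
 \label{eq:sharp}
\end{equation}
\end{theorem}

\begin{proof}
Write $A=A^{(\eta)}$ and assume $\eta\le1/n$. Then $\|A\|=1$, and the
eigenvalues of $A$ are at least $\eta$ apart. Let $V_1=\col(Q_0,Q_1)$ be an
orthonormal basis of $\range(\Omega)$, partitioned like $A$, and put
\[
 K=[\,Q_0\ \ D_0Q_0\ \ D_0^2Q_0\ \ D_0^3Q_0\,]\in\R^{(4b+1)\times4b}.
\]
For almost every $\Omega$, deleting any one row from $K$ or from $Q_1$
leaves a nonsingular matrix. Indeed, this property is independent of the
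basis of $\range(\Omega)$, so it amounts to the nonvanishing of finitely
many polynomials in $\Omega$. None is identically zero. This is clear for
$Q_1$. For $K$, assigning each coordinate vector of $\R^b$ to four of the
remaining rows gives a permuted direct sum of Vandermonde matrices. Fix
such an $\Omega$. Then $K$ and $Q_1$ have full column rank, and neither
range contains a coordinate vector. Implied constants below may depend on
$\Omega$, but not on $\eta$ or $\eps$.

\emph{The run.} Put $t=\eps/\sqrt b$ and $A_i=V_i^TAV_i$, and use the exact
QR factorizations
\begin{align*}
 V_2B_2&=AV_1-V_1A_1,\\
 V_3B_3&=AV_2-(1+t)V_1B_2^T-V_2A_2,\\
 V_4B_4&=AV_3-V_2B_3^T-V_3A_3 .
\end{align*}
By induction, the columns of $V_{i+1}B_{i+1}\cdots B_2-A^iV_1$ lie in
$\cK_i(A,V_1)$. Since $K$ has full column rank, $\dim\cK_4(A,V_1)=4b$.
Hence every $B_i$ is nonsingular and $\cS_i=\cK_i(A,V_1)$ for $i\le4$. The
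three equations successively give $V_1^TV_2=V_2^TV_3=V_3^TV_4=0$. The only
local error is $F_2=tV_1B_2^T$, and $\|B_2\|\le1$ gives $\|F_2\|_F\le\eps$.
Thus we have an $\eps$-run.

\emph{The loss of orthogonality.} The same equations give
\[
 V_1^TV_3B_3=-tB_2^T,\qquad V_2^TV_4B_4=(1+t)B_2V_1^TV_3,
\]
and consequently
\begin{equation}
 V_2^TV_4\,B_4B_3B_2=-t(1+t)B_2B_2^TB_2 .
 \label{eq:sharp-overlap}
\end{equation}
As $\eta\to0$, the matrix $B_2^TB_2=V_1^TA^2V_1-A_1^2$ tends to
$(Q_1^TQ_1)(Q_0^TQ_0)$, which is nonsingular. Hence $\sigma_{\min}(B_2)$ is
bounded away from zero for small $\eta$.

The system $Q_1\xi'=D_1Q_1\xi$ has $b+1$ equations in $2b$ unknowns. Since
$b\ge2$, it has a nonzero solution. Since $Q_1$ is injective, $\xi\ne0$,
and we take $\|\xi\|=1$. The vector
\[
 x=A^2\bigl((A-I)V_1\xi+\eta V_1\xi'\bigr)
\]
has second block zero and first block of norm $O(\eta^2)$. Its coefficient
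on $V_4$ in the basis $\bV_4$ is $B_4B_3B_2\xi$. If $\omega_4\le1/2$, then
\[
 \|B_4B_3B_2\xi\|\le\sqrt2\,\|x\|=O(\eta^2).
\]
Applying \eqref{eq:sharp-overlap} to $\xi$ gives
$t\,\sigma_{\min}(B_2)^3\le\omega_4\cdot O(\eta^2)$. This proves the second
inequality in \eqref{eq:sharp} for sufficiently small $\gamma$.

\emph{The residual.} The space $\cS_4=\cK_4(A,V_1)$ is independent of
$\eps$. If the first inequality in \eqref{eq:sharp} fails for every
$\gamma$, then there is a sequence $\eta\to0$ with unit vectors
$x=\sum_{i=0}^3A^iV_1\phi_i$ and scalars $\theta$ such that
$\|(A-\theta I)x\|=o(\eta)$. The eigenvalues of the diagonal matrix $A$ are
at least $\eta$ apart. After passing to a subsequence and changing signs,
$x$ therefore tends to a fixed coordinate vector. Its two blocks are
\[
 x^{(0)}=K\col(\phi_0,\eta\phi_1,\eta^2\phi_2,\eta^3\phi_3),\qquad
 x^{(1)}=\sum_{i=0}^3(I-\eta D_1)^iQ_1\phi_i .
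\]
The range of $K$ contains no coordinate vector, so the limit belongs to the
second block. Then $\theta\to1$, and the residual bound forces
$x^{(0)}=o(\eta)$. Since $K$ is injective, $\eta\phi_i\to0$ for $i=0,1,2$.
It follows that
\[
 (I-\eta D_1)^{-3}x^{(1)}-Q_1\sum_{i=0}^3\phi_i
 =\sum_{i=0}^2\bigl((I-\eta D_1)^{i-3}-I\bigr)Q_1\phi_i\longrightarrow0 .
\]
Thus $\range(Q_1)$ contains a coordinate vector, a contradiction.
\end{proof}

Take $\eps=\eta^2$ and let $\eta\to0$. For every $s<2$, the ratio
$\min\{1,\omega_4\}\rho_4^s/\eps$ tends to infinity almost surely. Hence,
for $b\ge2$, the exponent in \eqref{eq:main} cannot be reduced, even if
$256k\Gamma$ is replaced by an arbitrary function of $n$, $b$, $k$, and
$\delta$. This lower bound concerns the error model of
Definition~\ref{def:run}. Unlike Theorem~\ref{thm:example}, it does not
follow a particular sequence of rounded operations.

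The two bounds also locate the first loss of semi-orthogonality, which is
the condition $\omega_k\le\sqrt\eps$. For a single vector, selective
orthogonalization preserves it by acting once a residual reaches order
$\sqrt\eps$ \cite{ParlettScott1979}. For a Gaussian block and $\eps\le1$,
Theorem~\ref{thm:gaussian} guarantees it while
$\rho_k\ge16\sqrt{k\Gamma}\,\eps^{1/4}$. Theorem~\ref{thm:sharp}, with
$\eta^2=\gamma\sqrt\eps/2$ and small $\eps$, shows that it can fail while
all residuals are still at least a constant multiple of $\eps^{1/4}$. The
single-vector threshold is therefore insufficient for blocks in this model.

\section{Conclusions}
\label{sec:conclusions}

Whether loss of orthogonality implies convergence in block Lanczos depends
on the starting block. The exact rounding example has a numerically
singular basis and no accurate eigenvector approximation. In the local
error model, the general bound involves a shifted linear system as well as
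the eigenvalue problem. A Gaussian start makes the residual of that system
at least a polynomial fraction of the eigenvector residual, until the
latter reaches a polynomial multiple of $\sqrt\eps$. This gives a
Paige-type bound with exponent two, which is optimal in the model for all
$b\ge2$.

The Gaussian theorem has two limitations. It measures convergence by the
best residual in the span of all $k$ blocks, and its transfer to an
individual Ritz pair in Remark~\ref{rem:ritz} requires separated Ritz
values. It also describes only the first loss of orthogonality. After a
residual has reached the threshold $\rho_*$, the estimate
\eqref{eq:all-time} remains valid, but we have no lower bound for its
factor $\widehat\chi_j(\lambda)$. Such a bound at unconverged eigenvalues
would be the next step toward an analysis of selective orthogonalization
for blocks.

\end{document}
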